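# Noisy Independent Component Analysis Without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the mixing directions of independent component analysis can be estimated when the mixing matrix may be nearly singular. We consider $d\ge2$ sources bounded by one with fourth cumulants bounded away from zero, Gaussian noise of level $\tau\le1$, and the Hausdorff distance between true and estimated directions. Over all nonsingular matrices with unit columns, the minimax error from $T$ observations is $T^{-1/2}$ for $\tau=0$ and
$$T^{-1/(4d-6)}+\tau\,T^{-1/(4d-2)}$$
for every $\tau>0$, up to factors polynomial in $d$. For $d\ge4$ we find the minimax error, to the same precision, jointly in $T$, $\tau$ and the smallest singular value. The upper bounds use an estimator that is not claimed to be computationally efficient. They extend to deterministic sources whose empirical moments are nearly those of independent variables up to an order linear in $d$, and we show that a linear order is necessary.

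## 1. Introduction

In noisy Independent Component Analysis (ICA) one observes copies of
$$X=AS+\epsilon,$$
where $S$ has $d$ independent non-Gaussian coordinates, $\epsilon$ is Gaussian with unknown covariance, and the columns of the nonsingular matrix $A$ are to be estimated. Huang, György and Szepesvári (2015) gave polynomial-time algorithms whose error is $1/\sqrt T$ times a polynomial in the problem parameters, one of which is $1/\sigma_{\min}(A)$. Their analysis also covers deterministic sources whose empirical moments up to order four are nearly those of independent variables. Their experiments focus on matrices with nearly parallel columns, where the guarantee deteriorates. We ask how much of this deterioration any method can avoid.

Without noise, conditioning plays no role, because estimators can be made equivariant (Cardoso and Laheld, 1996). Minimax rates for that case are given by Auddy and Yuan (2023). With noise, the guarantees of Arora et al. (2012), Belkin et al. (2013) and Goyal et al. (2014) all involve some condition number.

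Several lower bounds indicate a real obstacle. Anderson et al. (2014) construct exponentially close noisy models with more sources than sensors, using Poisson sources. Xiao et al. (2026) show that the common rotation of equally spaced directions in the plane is hard to estimate. A recent preprint (arXiv:2612.26997) studies minimax risk near collisions of columns for Bernoulli–Gaussian sources. To our knowledge, the worst-case rate for $d$ sources with unknown distributions has not been determined. The closest sharp result concerns a different model: for mixtures of $d$ distributions the minimax rate is $T^{-1/(4d-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020).

We find the rate for noisy ICA with bounded sources. The mixture exponent appears, multiplied by the noise level. There is also a second term, $T^{-1/(4d-6)}$, which *does not decrease with the noise level* as long as that level is positive. It arises because one source can act as noise for the other $d-1$. For $d\ge4$ we also locate the transitions between these rates and the $1/\sqrt T$ regime.

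The arguments for mixtures do not transfer directly. In ICA the role of the mixture weights is played by cumulant generating functions. For the lower bound, these cannot be multiplied by arbitrary positive numbers, since a bounded nonconstant variable is not infinitely divisible. We instead fold a regular polygon onto a line, which needs only the weights 1 and 2. For the upper bound, cumulants of any prescribed high order may vanish or cancel. We use Turán's power sum theorem to find an order, linear in $d$, at which they do not.

Our last result concerns the deterministic model. Approximate independence up to order $O(d)$ suffices for recovery without a condition number, while order $2d-4$ does not. So for $d\ge4$ the fourth-order assumption of Huang et al. permits no uniformly consistent estimator.

Section 2 defines the problem and Section 3 states the results. The upper bound is proved in Section 4 and the lower bounds in Section 5.

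### 1.1. Notation

We write $A_i$ for the $i$th column of $A$ and $\mathrm{cum}_n$ for the $n$th cumulant. For a multi-index $\eta$, let $|\eta|=\sum\eta_i$, $\eta!=\prod\eta_i!$ and $z^\eta=\prod z_i^{\eta_i}$. The sine of the angle between nonzero vectors $a,b$ is $\mathrm{dist}(a,b)$. It is a metric on lines. The letter $K$ denotes positive constants that depend only on the parameter $\kappa$ below and may change between occurrences.

## 2. The ICA Problem

Let $d\ge2$, $0<\kappa\le1/128$, $0\le\tau\le1$ and $0\le\sigma\le1/2$. We observe
$$x(t)=As(t)+\epsilon(t),\qquad t=1,\dots,T.$$

**Assumption 2.1.** The model $P=(A,\mu,\Sigma)$ belongs to the class $\mathcal P(\tau,\sigma)$ defined by three conditions:

1. $A$ is a nonsingular $d\times d$ matrix with unit columns and $\sigma_{\min}(A)\ge\sigma$.
2. $\mu$ is a product distribution on $[-1,1]^d$ whose marginals have mean zero and $|\mathrm{cum}_4|\ge\kappa$.
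3. $\Sigma$ is a covariance matrix with $\|\Sigma\|_2\le\tau^2$.

The choice $\sigma=0$ allows every nonsingular matrix with unit columns. A centered variable bounded by one has $|\mathrm{cum}_4|\le2\,\mathrm{Var}$, so each marginal of $\mu$ has variance at least $\kappa/2$.

**Assumption 2.2.** The $\epsilon(t)$ are i.i.d. $\mathcal N(0,\Sigma)$. The signal $s$ takes values in $[-1,1]^d$ and is either deterministic or random and independent of the noise.

We measure the departure of $s$ from $\mu$ by
$$\xi_j=\max_{|\eta|\le j}\ \mathbb E\Big|\frac1T\sum_t s(t)^\eta-\mathbb E_{S\sim\mu}S^\eta\Big|.$$
For deterministic signals this is the distance $D_j$ of Huang et al. In the *stochastic setting* the $s(t)$ are i.i.d. from $\mu$, and $\xi_j\le T^{-1/2}$.

An estimator returns a $d\times d$ matrix $\hat A$ with nonzero columns. Its loss is the Hausdorff distance
$$\ell(\hat A,A)=\max\Big\{\max_i\min_j\mathrm{dist}(A_i,\hat A_j),\ \max_j\min_i\mathrm{dist}(A_i,\hat A_j)\Big\}.$$
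Huang et al. use $\ell_{\rm perm}=\min_\pi\max_i\mathrm{dist}(A_i,\hat A_{\pi(i)})$. Since $\ell_{\rm perm}\ge\ell$, our lower bounds apply to their loss. The two losses coincide when $\ell<\sigma/2$, because distinct columns of $A$ are at distance at least $\sigma$. The following example shows why $\ell$ is the appropriate loss when $\sigma=0$.

**Example 2.3.** Let $d=3$ and $\Sigma=\tau^2I$ with $\tau>0$, and let the $Y_j$ be independent random signs. Give the directions $e_1+ae_3$, $e_1-ae_3$ and $e_2$ the sources $Y_1/2$, $Y_2/2$ and $(Y_3+Y_4)/2$. Form a second model by exchanging $e_1$ and $e_2$. As $a\to0$, the total variation distance between the models tends to zero, while $\ell_{\rm perm}$ between them tends to one. So no sample size reveals, uniformly in $A$, how many sources lie near a given direction.

## 3. Main Results

Put $\chi=(1+\tau/\sigma)^2$, with $\chi=1$ if $\tau=0$ and $\chi=\infty$ if $\sigma=0<\tau$. For $\rho>0$ define
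$$F(\rho)=\min\{\chi\rho,\ \rho^{1/(2d-3)}\}+\tau\min\{\chi\rho,\ \rho^{1/(2d-1)}\}.$$

**Theorem 3.1 (Lower bound).** *Suppose that $d\ge4$, or that $d\ge2$ and $\sigma=0$. For every $T\ge1$ and every estimator there is a model in $\mathcal P(\tau,\sigma)$ with $\Sigma=\tau^2I$ such that, in the stochastic setting, with probability at least $1/4$,*
$$\ell(\hat A,A)\ge\frac{F(T^{-1/2})}{Kd^8}.$$

**Theorem 3.2 (Upper bound).** *Let $d\ge2$ and $k=10\lceil50d/\kappa\rceil$. There is an estimator, depending on $\kappa,\tau,\sigma$, such that under Assumptions 2.1 and 2.2,*
$$\mathbb E\,\ell(\hat A,A)\le Kd^6\,F(\xi_k+T^{-1/2}).$$

**Corollary 3.3.** *Under the conditions of Theorem 3.1, the minimax expected loss in the stochastic setting is $F(T^{-1/2})$, up to constants depending on $\kappa$ and factors polynomial in $d$. For $\sigma=0$, this is $T^{-1/2}$ if $\tau=0$, and $T^{-1/(4d-6)}+\tau T^{-1/(4d-2)}$ if $0<\tau\le1$.*

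**Remark 3.4.** Fix $d\ge4$ and $\tau>0$, and let $\sigma$ decrease below $\tau$. The risk first grows like $(\tau/\sigma)^2/\sqrt T$ and then stalls at $T^{-1/(4d-6)}$. If $\tau T^{-1/(4d-2)}$ is larger than this, the risk later grows again, like $\tau^3/(\sigma^2\sqrt T)$, until it reaches that value. In particular, the polynomial in Theorem 3.2 of Huang et al. must have degree at least two in $1/\sigma_{\min}$.

The next theorem shows that the order $k$ cannot be made sublinear in $d$.

**Theorem 3.5.** *Let $d\ge3$, $\tau>0$ and $T\ge1$. For every estimator there are a model $(A,\mu,\tau^2I)\in\mathcal P(\tau,0)$ and a distribution $\nu$ on $[-1,1]^d$ with the following properties. All mixed moments of $\nu$ and $\mu$ agree up to order $2d-4$. If the $s(t)$ are i.i.d. from $\nu$, then $\ell(\hat A,A)\ge1/(Kd^8)$ with probability at least $1/4$.*

**Remark 3.6.** Both lower bounds yield deterministic signals. Let $j=k$ in Theorem 3.1 and $j=2d-4$ in Theorem 3.5. By Hoeffding's inequality and a union bound over at most $K^d$ monomials, the sampled signal has $D_j\le K\sqrt{d/T}$ with probability at least $7/8$. Hence some fixed signal with this property forces the stated error with probability at least $1/8$.

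## 4. Matching Moments: the Upper Bound

For $u\in\mathbb C^d$ let $m_n^P(u)=\mathbb E_P(u^\top X)^n$ and $\hat m_n(u)=T^{-1}\sum_t(u^\top x(t))^n$. Each candidate model is tested on a set of directions adapted to it:
$$\mathcal U_A=\{u\in\mathbb C^d:\ \|A^\top u\|_\infty\le1,\ \tau\|u\|_2\le1\}.$$
Let $B_n=\binom{2d+n-1}{n}$, so that $B_n\le\min\{(2d)^n,2^{2d+n}\}$. Define the misfit
$$\rho(P)=\max_{1\le n\le k}\ \sup_{u\in\mathcal U_A}\frac{|\hat m_n(u)-m_n^P(u)|}{n!\,B_n}.$$

**Algorithm 1.** Find $\hat P\in\mathcal P(\tau,\sigma)$ whose misfit is within $T^{-1/2}$ of the infimum, and return its mixing matrix.

The misfit is a continuous function of $A$, $\Sigma$ and finitely many source moments. The choice can therefore be made measurably from a countable dense family.

**Lemma 4.1.** *The true model satisfies $\mathbb E\rho(P)\le k(\xi_k+T^{-1/2})$.*

*Proof.* Write $\epsilon(t)=\Sigma^{1/2}Z(t)$ with $Z(t)$ standard Gaussian. Put $V(t)=(s(t),Z(t))$ and let $V\sim\mu\otimes\mathcal N(0,I)$. For $u\in\mathcal U_A$ we have $u^\top x(t)=z^\top V(t)$ with $\|z\|_\infty\le1$. Hence
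$$\frac{|\hat m_n(u)-m_n^P(u)|}{n!}\le\sum_{|\eta|=n}\frac1{\eta!}\Big|\frac1T\sum_tV(t)^\eta-\mathbb EV^\eta\Big|.$$
The $2j$th moment of a standard Gaussian is $(2j-1)!!\le(j!)^2$. Conditioning on $s$ and separating bias from variance therefore bounds the expectation of each summand by $\xi_k+T^{-1/2}$. There are $B_n$ summands. Finally, bound the maximum over $n$ by the sum. ∎

### 4.1. A Cumulant That Does Not Vanish

Marcinkiewicz's theorem says that a non-Gaussian distribution cannot have only finitely many nonzero cumulants. Quantitative versions based on zeros of generating functions appear in Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). We derive the version we need from Turán's second main theorem (Montgomery, 1994, Chapter 5): if $w_1,\dots,w_J\in\mathbb C$, $\max_j|w_j|=1$, and $m\ge0$ is an integer, then
$$\max_{m<n\le m+J}\Big|\sum_jw_j^n\Big|\ge\Big(\frac{J}{8e(m+J)}\Big)^J.\tag{1}$$

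**Lemma 4.2.** *Let $W$ be a sum of at most $d$ independent centered variables bounded by one, one of which has variance at least $\kappa/2$. Then $|\mathrm{cum}_n(W)|/n!\ge K^{-d}$ for some $n$ with $2d\le n\le k$.*

*Proof.* Let $S_1$ be the distinguished summand. Suppose $\mathbb Ee^{zS_1}$ has no zero in $|z|\le R$. Its logarithm then vanishes at zero and has real part at most $R$ on that disc. Carathéodory's inequality bounds the second Taylor coefficient by $2/R$. This coefficient is at least $\kappa/4$, so $R\le8/\kappa$.

Let $z_1,z_2,\dots$ be the zeros of $\mathbb Ee^{zW}$, with multiplicity, in order of increasing modulus. We have shown that $|z_1|\le9/\kappa$. Since $|\mathbb Ee^{zW}|\le e^{d|z|}$, Jensen's formula gives $|z_j|\ge j/(ed)$. Put $J=\lceil50d/\kappa\rceil$ and $w_j=z_1/z_j$, with $w_j=0$ if there is no $j$th zero. Then $|w_j|\le\min\{1,J/(2j)\}$.

By (1) with $m=9J$, some $n\in(9J,10J]$ satisfies $|\sum_{j\le J}w_j^n|\ge(80e)^{-J}\ge2\cdot512^{-J}$. The remaining terms contribute at most $2^{-n}J/(n-1)\le512^{-J}$. Hadamard's factorization gives $\mathrm{cum}_n(W)/n!=-n^{-1}\sum_jz_j^{-n}$ for $n\ge2$. Thus
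$$|\mathrm{cum}_n(W)|/n!\ge n^{-1}(\kappa/9)^n\,512^{-J}\ge K^{-d}.\qquad∎$$

### 4.2. Analysis of the Estimator

Let $P,P'\in\mathcal P(\tau,\sigma)$ have mixing matrices $A,A'$. Put $\mathcal U=\mathcal U_A\cap\mathcal U_{A'}$, and suppose that
$$|m_n^P(u)-m_n^{P'}(u)|\le n!\,B_n\,\rho\qquad(n\le k,\ u\in\mathcal U).\tag{2}$$
Assume $\Delta=\ell(A,A')>0$. By symmetry and relabeling, we may take $A_1$ to be at distance at least $\Delta$ from every column of $A'$. List the columns of $A$ and then those of $A'$ as $c_1,\dots,c_{2d}$, with sources $S_1,\dots,S_{2d}$. Set
$$L=\max\{\tau,\ \max_l\mathrm{dist}(c_1,c_l)\},\qquad\delta=\Delta/L,\qquad\delta_l=\mathrm{dist}(c_1,c_l)/L.$$
All of $L,\delta,\delta_l$ are at most one, and $\delta_l\ge\delta$ for $l>d$.

**Lemma 4.3.** $\displaystyle\prod_{l=2}^{2d}\max\{\delta,\delta_l\}\le(Kd^2)^{2d}\rho.$

*Proof.* The left side is at most one, so we may assume $\rho\le K_1^{-d}$ for a large constant $K_1=K_1(\kappa)$.

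*Step 1: from moments to cumulants.* Fix $u\in\mathcal U$. Let $M(z)=\mathbb E_Pe^{zu^\top X}$, and define $M'$ in the same way from $P'$. On $|z|\le1$, each source contributes to $M$ a factor with real part at least $e^{-1}\cos1>1/6$. The noise contributes a factor of modulus at least $e^{-1/2}$. So $|M|\ge6^{-d-1}$ there.

Let $D$ be the Taylor polynomial of $M'-M$ of degree $k$. By (2), $|D/M|\le K^d\rho\le1/2$ on the disc. The functions $\log(1+D/M)$ and $\log(M'/M)$ have the same Taylor coefficients up to order $k$. Cauchy's estimate gives
$$\frac1{n!}\Big|\sum_l\pm\,\mathrm{cum}_n(S_l)(u^\top c_l)^n\Big|\le K^d\rho\qquad(3\le n\le k),\tag{3}$$
where the sign is $+$ for $l\le d$ and $-$ otherwise.

*Step 2: projection to a plane.* Normalize the nonzero projections of the $c_l$ onto $c_1^\perp$. Add them with the signs that maximize the norm of the sum, as in Bang (1951). The sum has norm at most $2d$. By maximality, its inner product with each summand has modulus at least one. Normalizing it gives a unit vector $\phi\perp c_1$ with $|\phi^\top c_l|\ge L\delta_l/(2d)$ for all $l$.

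Put $p_l=c_1^\top c_l$ and $y_l=\phi^\top c_l/L$, both in $[-1,1]$. If $|z|,|w|\le1/2$, then $zc_1+w\phi/L\in\mathcal U$. Applying Cauchy's estimate to (3) in the variables $(z,w)$ gives
$$\frac1{n!}\Big|\sum_l\pm\,\mathrm{cum}_n(S_l)\,p_l^{n-j}y_l^j\Big|\le K^d\rho\qquad(3\le n\le k,\ 0\le j\le n).\tag{4}$$

*Step 3: isolating a cluster.* For $p_l\ne0$ let $t_l=y_l/p_l$. Then $t_1=0$ and $|t_l|\ge\delta_l/(2d)$. The points $|t_l|$ cut $[0,\delta/(4d)]$ into at most $2d$ intervals. Let $R$ be the midpoint of a longest one. On the circle $|z|=R$,
$$|z-t_l|\ge\frac{\max\{\delta,\delta_l\}}{16d^2}.$$
For $\delta_l\le\delta$ this follows from the choice of $R$. Otherwise it follows from $|t_l|-R\ge\delta_l/(4d)$.

Let $\Omega(t)=\prod_{l:\,p_l\ne0}(t-t_l)$ and
$$q(t)=\frac1{2\pi i}\oint_{|z|=R}\frac{\Omega(z)-\Omega(t)}{(z-t)\,\Omega(z)}\,dz=\sum_{j<2d}q_jt^j.$$
Then $q(t_l)=1$ if $|t_l|<R$, and $q(t_l)=0$ otherwise. For $|t|=1$ the term $1/(z-t)$ integrates to zero, and
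$$\frac{|t-t_l|}{|z-t_l|}\le1+\frac2{|z-t_l|}\le\frac{33d^2}{\max\{\delta,\delta_l\}}.$$
The last bound exceeds one, so it may also be included for indices with $p_l=0$. Since $R/(1-R)\le\delta$ and $\delta_1=0$, we obtain
$$|q_j|\le\max_{|t|=1}|q(t)|\le\frac{(33d^2)^{2d}}{\prod_{l\ge2}\max\{\delta,\delta_l\}}.\tag{5}$$

*Step 4: conclusion.* The indices with $|t_l|<R$ include $l=1$ and all satisfy $l\le d$. Hence $W=\sum_{|t_l|<R}p_lS_l$ satisfies the hypotheses of Lemma 4.2. Take the order $n\ge2d$ given by that lemma. Then
$$\sum_{j<2d}q_j\sum_l\pm\,\mathrm{cum}_n(S_l)\,p_l^{n-j}y_l^j=\sum_{|t_l|<R}p_l^n\,\mathrm{cum}_n(S_l)=\mathrm{cum}_n(W),$$
where the terms with $p_l=0$ vanish because $n>j$. By (4) and Lemma 4.2, $K^{-d}\le K^d\rho\sum_j|q_j|$. Now apply (5). ∎

The next lemma handles the $1/\sqrt T$ regime. Its two powers of $1/\sigma$ are familiar from the perturbation theory of matrix pencils (Stewart and Sun, 1990; Evert and De Lathauwer, 2022). We need a form that keeps track of $\tau$ and $L$.

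**Lemma 4.4.** *If $\chi<\infty$, then $\delta\le Kd^5\chi\rho$.*

*Proof.* We may assume $8d^2\rho\le\kappa/4$. Let $\|\cdot\|_{\mathcal U}$ be the norm with unit ball $\mathcal U$, and let $w^\top$ be a row of $A^{-1}$. Then $\|A^\top w\|_\infty=1$, $\tau\|w\|_2\le\sqrt\chi$ and $m_2^P(w)\le\chi$. By (2),
$$\tfrac\kappa2\|A'^\top w\|_\infty^2\le m_2^{P'}(w)\le\chi+\tfrac\kappa4\|w\|_{\mathcal U}^2.$$
Therefore $\|w\|_{\mathcal U}^2\le4\chi/\kappa$. The same bound holds for the rows of $A'^{-1}$.

Consider the symmetric form
$$E(u_1,u_2,u_3,u_4)=\sum_l\pm\,\mathrm{cum}_4(S_l)\prod_{i=1}^4u_i^\top c_l.$$
On the diagonal it is the difference of $m_4-3m_2^2$ between the two models, and $|m_2|\le d+1$ on $\mathcal U$. By (2) and polarization, $|E(u_1,\dots,u_4)|\le Kd^4\rho\prod_i\|u_i\|_{\mathcal U}$.

Let $w^\top$ be the first row of $A^{-1}$. Expanding $c_1$ in the columns of $A'$ shows that some row $w_j'^\top$ of $A'^{-1}$ has $|w_j'^\top c_1|\ge1/d$. Choose $v\perp A_j'$ of length $1/L$ in the span of $c_1$ and $A_j'$. Then $|v^\top c_1|\ge\delta$. Also $|v^\top c_l|\le\mathrm{dist}(c_l,A_j')/L\le2$ for every $l$, so $\|v\|_{\mathcal U}\le2$.

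In $E(w,w_j',c_1,v)$ only the term $l=1$ survives. Hence $\kappa\delta/d\le Kd^4\chi\rho$. ∎

*Proof of Theorem 3.2.* The models $P$ and $\hat P$ satisfy (2) with $\rho=2\rho(P)+T^{-1/2}$. There are two cases.

If $L=\tau$, bound each factor in Lemma 4.3 below by $\delta$. This gives $\Delta\le Kd^2\tau\rho^{1/(2d-1)}$.

If $L>\tau$, then some $\delta_l$ equals one. We claim that at least two factors in Lemma 4.3 are at least $1/2$. This is clear if $\delta\ge1/2$. Otherwise, the matrix not containing $c_l$ has a column $c_{l'}$ within distance $\Delta$ of $c_l$, and $\delta_{l'}\ge1-\delta>1/2$. Bounding the other $2d-3$ factors below by $\delta$ gives $\Delta\le Kd^2\rho^{1/(2d-3)}$.

Combining each case with Lemma 4.4 yields $\Delta\le Kd^5F(\rho)$. The function $F$ is increasing and concave, and $F(b\rho)\le bF(\rho)$ for $b\ge1$. Jensen's inequality and Lemma 4.1 complete the proof. ∎

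## 5. Indistinguishable Mixtures: the Lower Bounds

We place $N$ independent signs at equally spaced points of a closed curve and then shift the points along the curve. Cyclic symmetry hides the shift from low-order moments. Related uses of symmetry appear in multi-reference alignment (Bandeira et al., 2020) and in Xiao et al. (2026). Our main curve doubles back on itself, so that at two special phases $2n-1$ signs produce only $n$ columns.

### 5.1. Hiding the Phase

Let $m\le d$, let $N\le2d$ be odd, and put $r=1/(100d)$. Consider a curve $\gamma:\mathbb R\to\mathbb R^m$ with coordinates
$$\gamma_i(\omega)=\theta_i\cos(f_i\omega-\varphi_i),\qquad0<\theta_i\le1,\quad f_i\in\{1,\dots,N\},\quad f_1=1.$$
With $\omega_j=2\pi j/N$ and independent random signs $Y_0,\dots,Y_{N-1}$, define
$$\bar Y=\sum_jY_j,\qquad U=U(\alpha)=\frac rN\sum_jY_j\,\gamma(\omega_j+\alpha),\qquad\beta=\max\{\theta^\eta:\ \eta^\top f\ge N\}.$$
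Let $\zeta\in\mathbb R^m$ have independent coordinates and be independent of the signs. The coordinates $\zeta_2,\dots,\zeta_m$ are standard Gaussian. The coordinate $\zeta_1$ is either standard Gaussian (the *plain* case) or has density proportional to $(1-x^2)^{10d}$ on $[-1,1]$ (the *masked* case). Let $Q_\alpha$ be the law of $(\bar Y,U+\zeta)$. Let $H$ denote the $L_2$ distance between square roots of densities.

**Lemma 5.1.** *There is an absolute constant $K_0\ge1$ such that $H(Q_0,Q_\alpha)\le K_0N|\alpha|\beta$.*

*Proof.* All constants in this proof are absolute. Write $\mathbb E'$ for expectation over the signs given $\bar Y$, and use a dot for $\partial/\partial\alpha$.

The moment $\mathbb E'U^\eta$ is a trigonometric polynomial in $\alpha$ of degree at most $\eta^\top f$. It has period $2\pi/N$, because the conditional law of the signs is invariant under cyclic shifts. Thus
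$$\mathbb E'U^\eta\ \text{ does not depend on }\alpha\ \text{ if }\ \eta^\top f<N.\tag{6}$$
Since $|U_i|\le r\theta_i$ and $|\dot U_i|\le Nr\theta_i$, every $\eta$ satisfies
$$|\partial_\alpha\mathbb E'U^\eta|\le N(2r)^{|\eta|}\theta^\eta.\tag{7}$$

Let $g$ be the density of $\zeta$ and put $p(x)=\mathbb E'g(x-U)$. It suffices to prove that $\int\dot p^2/p\le KN^2\beta^2$ at every phase and for every value of $\bar Y$. The lemma then follows by integrating $\partial_\alpha\sqrt p$ in $L_2$.

Put $y=y(x)=1-x_1^2$ in the masked case and $y=1$ in the plain case. The integrals $I_j=\int_{-1}^1(1-x^2)^jdx$ satisfy $I_{j-1}/I_j=1+1/(2j)$. Hence
$$\mathbb E\,y(\zeta)^{-j}\le\sqrt e\qquad(0\le j\le5d).\tag{8}$$

*The region $y\ge\theta_1$.* For $|u_i|\le r\theta_i$, the ratio $g(x-u)/g(x)$ is a product of factors $\exp(x_iu_i-u_i^2/2)$. In the masked case the first factor is instead $(1+(2x_1u_1-u_1^2)/y)^{10d}$, whose base is at least $1-3r$. Write the product as $\sum_\eta G_\eta(x)u^\eta$. Bounding the factors and their power series one at a time gives
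$$\sum_\eta|G_\eta(x)|(2r)^{|\eta|}y^{\eta_1}\le Ke^{2r\|x\|_1},\qquad p(x)\ge K^{-1}e^{-r\|x\|_1}g(x).$$

If $\eta^\top f\ge N$, then $\theta^\eta\le\beta y^{\eta_1-N}$. For $\eta_1\le N$ this holds because $y\le1$. For $\eta_1>N$ it holds because $\theta_1^N\le\beta$ and $\theta_1\le y$. By (6) and (7),
$$|\dot p(x)|\le KN\beta\,y^{-N}e^{2r\|x\|_1}g(x).$$
This region therefore contributes at most $KN^2\beta^2\,\mathbb E[y(\zeta)^{-2N}e^{5r\|\zeta\|_1}]$. By (8), independence and $5rm\le1$, this is at most $KN^2\beta^2$.

*The region $y<\theta_1$.* This occurs only in the masked case. By Cauchy–Schwarz, its contribution is at most
$$\mathbb E'\,\mathbb E_\zeta\big[\mathbf 1\{y(\zeta+U)<\theta_1\}\,(\dot U^\top\nabla\log g(\zeta))^2\big].$$
On the indicated event $y(\zeta)\le(1+3r)\theta_1$, so the indicator is at most $K\beta^2y(\zeta)^{-2N}$. Moreover,
$$|\dot U^\top\nabla\log g(\zeta)|\le Nr\Big(\frac{20d}{y(\zeta)}+\sum_{i\ge2}|\zeta_i|\Big).$$
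Since $2N+2\le5d$, (8) again gives the bound $KN^2\beta^2$. ∎

### 5.2. From Curves to Mixing Matrices

Index coordinates by $0,\dots,m$ and put $h=4r/N\ge1/(50d^2)$. Define
$$v(\omega)=(1,\ h_1\gamma_1(\omega),\ \dots,\ h_m\gamma_m(\omega)),$$
where $h_i=\tau h$, except that $h_1=h/2$ in the masked case. Note that $1\le\|v(\omega)\|_2\le2$. The observation at phase $\alpha$ is
$$X=\frac14\sum_jY_j\,v(\omega_j+\alpha)+\Big[\frac{\zeta_1+Y_*}2\,e_1\Big]+\tau Z.\tag{9}$$
Here $Z$ is standard Gaussian, $Y_*$ is a further independent sign, and the bracketed *masking source* is present only in the masked case. If $m+1<d$, we add independent sign sources along new coordinate axes, again with noise of level $\tau$.

The law of $X$ is obtained from $Q_\alpha$ by rescaling coordinates and adding or appending independent variables that do not depend on $\alpha$. So the bound of Lemma 5.1 also holds for $X$.

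We use the following curves, with $0<a\le\theta\le1$.

| Curve | $N$ | Phases compared | Plain $\gamma(\omega)$ | Masked $\gamma(\omega)$ |
|---|---|---|---|---|
| Folded polygon of order $n$ | $2n-1$ | $0,\ \pi/N$ | $(\theta\cos\omega,\ a\cos2\omega,\dots,a\cos(n-1)\omega)$ | $(\theta\cos\omega,\ a\cos\omega,\dots,a\cos(n-1)\omega)$ |
| Triangle | $3$ | $0,\ \alpha\in(0,1]$ | $a(\cos\omega,\sin\omega)$ | $a(\cos\omega,\cos\omega,\sin\omega)$ |

For the polygon, $v$ is an even function. At either phase, the $2n-1$ vectors in (9) take exactly $n$ values, each at most twice.

In all four constructions, the distinct vectors in (9), including $e_1$ if masked, form a square matrix of size $m+1$. Normalize its columns and absorb their lengths into the sources. Each source other than the masking source is then $\|v\|_2/4$ times a sum of one or two signs. These sources are independent, bounded by one, and have $|\mathrm{cum}_4|\ge1/128$. The masking source has $|\mathrm{cum}_4|\ge1/16$, because $|\mathrm{cum}_4(\zeta_1)|\le2\,\mathrm{Var}\,\zeta_1\le1$. Thus (9) is an ICA model with admissible sources.

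**Lemma 5.2.** *Let $A,A'$ be the matrices at the two phases. Put $\lambda=\tau$ in the plain case and $\lambda=1$ in the masked case.*

1. *Both matrices have $\sigma_{\min}\ge\tau a/(600d^2)$. For the masked polygon of order one, both have $\sigma_{\min}\ge1/2$.*
2. *$\ell(A,A')\ge\lambda\theta/(800d^4)$ for the polygon, and $\ell(A,A')\ge\lambda a\alpha/(800d^4)$ for the triangle.*
3. *For the triangle $\beta=a^3$, and for the masked polygon of order one $\beta=\theta$. For a polygon of order $n\ge2$ with $\theta^{n-1}\le a$, we have $\beta\le a^2\theta$.*

*Proof.* (1) By discrete orthogonality, every $z\in\mathbb R^n$ satisfies
$$\sum_{j<n}\Big(\sum_{i<n}z_i\cos i\omega_j\Big)^2\ge\frac12\sum_{j<N}\Big(\sum_{i<n}z_i\cos i\omega_j\Big)^2\ge\frac N4\|z\|_2^2.$$
So the matrix $(\cos i\omega_j)_{0\le i,j<n}$ has smallest singular value at least $1/2$. Since $N$ is odd, the phase $\pi/N$ gives the same set of angles as the phase $\pi$, which only changes the signs of some rows. For the triangle, the rows $1,\cos,\sin$ are orthogonal and have norm at least one.

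Scaling the rows and normalizing the columns leaves $\sigma_{\min}\ge\tau ha/4$. In the masked case this applies to the block obtained by deleting coordinate 1 and the column $e_1$. The full matrix is block triangular, with other diagonal block $1$ and an off-diagonal block of norm at most one. This costs at most a factor of three.

For the masked polygon of order one, the two unit columns have inner product at most $1/2$ in modulus, which gives the second claim.

(2) Two vectors $v,v'$ of the above form satisfy $\mathrm{dist}(v,v')\ge|v_1-v_1'|/4$. Their distance from $e_1$ and from the added axes is at least $1/2$. Also $h_1\ge\lambda/(100d^2)$.

For the polygon, the largest cosine is $1$ at the first phase and $\cos(\pi/N)\le1-2/N^2$ at the second. For the triangle, the smallest cosine is $-1/2$ at the first phase and $\cos(2\pi/3+\alpha)\le-1/2-\alpha/3$ at the second. Both bounds follow.

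(3) The first two claims are immediate. For the third, consider a monomial of total frequency at least $2n-1$. If it has zero, one or two factors $a$, then it has at least $2n-1$, $n$ or $1$ factors $\theta$, respectively. Hence
$$\beta\le\max\{\theta^{2n-1},\ a\theta^n,\ a^2\theta,\ a^3\}=a^2\theta.\qquad∎$$

*Proof of Theorem 3.1.* Put $\rho_0=1/(2\pi K_0\sqrt T)$. If $N\alpha\beta\le\pi\rho_0$, then the laws of the $T$ observations at the two phases are within total variation distance $\sqrt T\,H\le1/2$. By Le Cam's two-point argument, every estimator then has loss at least $\ell(A,A')/2$ with probability at least $1/4$ under one of the two models. It remains to choose the parameters.

The masked polygon of order one with $\theta=\rho_0$ is always admissible, and gives separation $T^{-1/2}/(Kd^4)$. This proves the theorem if $\tau=0$. For $\tau>0$, put $a_0=600d^2\sigma/\tau$. If $a_0>1$, then $\chi\le Kd^4$ and the same pair suffices.

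Now let $a_0\le1$. By Lemma 5.2, any positive $a\ge a_0$ gives models in $\mathcal P(\tau,\sigma)$. For the first term of $F$, use the masked case with $n=d-1$. For the second, use the plain case with $n=d$. In each case we seek separation at least
$$\frac{\lambda}{Kd^8}\min\{\chi T^{-1/2},\ T^{-1/(4n-2)}\}.\tag{10}$$
The case $n=1$ was settled above. For $n\ge2$ there are three ranges.

* If $a_0\le\rho_0^{(n-1)/(2n-1)}$, take the polygon with $\theta=\rho_0^{1/(2n-1)}$ and $a=\theta^{n-1}$. This range includes $\sigma=0$.
* If $\rho_0^{(n-1)/(2n-1)}<a_0\le\rho_0^{1/3}$, take the polygon with $a=a_0$ and $\theta=\rho_0/a_0^2$. The two inequalities on $a_0$ give $\theta^{n-1}\le a\le\theta\le1$.
* If $\rho_0^{1/3}<a_0\le1$, take the triangle with $a=a_0$ and $\alpha=\rho_0/a_0^3$. It needs at most four dimensions, and here $\sigma>0$, so $d\ge4$.

In each range $N\alpha\beta\le\pi\rho_0$. The separation is at least $\lambda\rho_0^{1/(2n-1)}/(800d^4)$ in the first range and $\lambda\rho_0/(800d^4a_0^2)$ in the other two. In those two ranges $\chi\le Kd^4/a_0^2$. This proves (10). The larger of the two terms of $F$ is at least $F/2$, and the theorem follows. ∎

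### 5.3. Approximately Independent Sources

If the masking source may depend slightly on the others, it can hide the phase exactly. We arrange this by a Legendre polynomial correction, a device used for moment matching by Diakonikolas et al. (2017).

*Proof of Theorem 3.5.* Take the masked polygon with $n=d-1$, $N=2d-3$ and $\theta=N^{-4}$. Let $V$ be uniform on $I=[-1/2,1/2]$, and let $\Lambda_0,\dots,\Lambda_{N-1}$ be its orthonormal polynomials. Define
$$g_u(x)=\sum_{j<N}\Lambda_j(x)\,\mathbb E\Lambda_j(V+u),\qquad x\in I.$$
This is a polynomial of degree less than $N$ in $u$, and $g_0=1$. By orthonormality,
$$\int_Iq(x)g_u(x)\,dx=\mathbb E\,q(V+u)\qquad\text{for every polynomial }q\text{ of degree less than }N.\tag{11}$$
On $I$ we have $|\Lambda_j|\le\sqrt{2N}$, and Markov's inequality for polynomials gives $|\Lambda_j^{(i)}|\le(2N^2)^i\sqrt{2N}$. By Taylor expansion, $|g_u-1|\le2N^2(e^{2N^2|u|}-1)$. This is at most one for $|u|\le1/(8N^4)$. Since $|U_1|\le r\theta$, the function $g_{U_1}$ is a probability density.

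Given the signs $Y_j$, draw $G$ with density $g_{U_1}$ and use $\zeta_1=G-U_1$ in (9). Then $|\zeta_1|\le1$. Let $\nu$ be the resulting law of the sources. Let $\mu$ be the product law obtained by taking $\zeta_1$ to be an independent copy of $V$ instead. It satisfies Assumption 2.1, as in Section 5.2.

By (11), $\mathbb E[\zeta_1^j\mid Y_0,\dots,Y_{N-1}]=\mathbb EV^j$ for $j<N$. So at either phase, $\nu$ and $\mu$ have the same mixed moments up to order $N-1=2d-4$.

Coordinates 0 and 1 of $X$ are obtained from $(\bar Y,G)$ by rescaling and adding independent variables. The density of $G$ given $\bar Y$ is $\mathbb E'g_{U_1}$, which by (6) is the same at both phases. The other coordinates contain Gaussian noise of level $\tau>0$, and their phase-dependent part tends to zero uniformly as $a\to0$.

For small enough $a>0$, the laws of the $T$ observations are therefore within total variation distance $1/2$. By Lemma 5.2, both matrices are nonsingular and $\ell(A,A')\ge\theta/(800d^4)\ge1/(Kd^8)$. The two-point argument completes the proof. ∎

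## 6. Conclusions

For bounded sources with fourth cumulants bounded away from zero and noise level $\tau\le1$, we determined the minimax Hausdorff error of noisy ICA up to factors polynomial in $d$. The result covers all nonsingular matrices with unit columns when $d\ge2$, and every lower bound $\sigma\le1/2$ on the smallest singular value when $d\ge4$. For $d\ge4$, a $1/\sqrt T$ guarantee must pay the factor $(1+\tau/\sigma)^2$. A guarantee free of $\sigma$ is possible, but its exponent is of order $1/d$, and it requires approximate independence up to an order linear in $d$.

Three questions remain open: the exact power of $d$, the dependence on $\sigma>0$ for $d=2,3$, and whether the whole risk curve can be attained in time polynomial in $T$ and $d$.
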